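# A short consistency proof for piecewise polynomial regression trees

Claude

*Autonomous unpublished manuscript*

Kim, Loh, Shih and Chaudhuri (2007) state that a regression tree with a two-regressor polynomial in each rectangular leaf is uniformly consistent. They assume a continuous regression function, errors with a bounded exponential moment, shrinking leaves whose sample sizes grow faster than log *n*, and a lower bound on the eigenvalues of the leaf design matrices. We give a short, self-contained proof. Summation by parts removes the least squares weights, after which Markov's inequality for unweighted sums of errors is enough. The splits and the regressors may depend on the responses in any way. The eigenvalue condition must refer to the design matrix divided by the leaf sample size. This divisor is missing from the printed statement, and we show by example that the statement is false without it.

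Keywords: Least squares, regression tree, summation by parts, uniform consistency

## 1. Introduction

Breiman *et al*. (1984, Ch. 12) showed that a tree predicting with leaf means can be consistent even though the same data choose the leaves and supply the means. Is a new probabilistic argument needed when the means are replaced by polynomials?

At first sight it is. Take the two-regressor trees of Kim *et al*. (2007). A fitted value is a weighted sum of responses, with weights that depend on the leaf, its center, its diameter and the two regressors selected in it. All of these are chosen after the responses are seen, so the weights cannot be treated as constants. Kim *et al*. divide the estimation error into a bias term and a variance term. For the latter, where the difficulty lies, they refer to the proof of Theorem 1 of Chaudhuri *et al*. (1994). We know of no simpler proof of their theorem in the literature. Later uniform bounds for adaptively chosen leaves, such as those of Wager and Walther (2015) and Bettinger *et al*. (2025, 2026), concern leaf means.

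We show that the weights can be removed before any probability is computed. The key fact is that multiplication by a centered and scaled coordinate never increases the largest absolute sum over the rectangles inside a leaf. This gives a proof that: (i) uses only unweighted sums of errors in its probabilistic step; (ii) needs no analysis of how the leaves and regressors are selected; and (iii) quotes no concentration inequality or Vapnik-Chervonenkis theory.

Section 2 defines the estimate. Section 3 shows why the printed eigenvalue condition needs a normalizing factor, which is the only change we make to the hypotheses. Section 4 contains the theorem and its entire proof, and does not rely on Section 3. Section 5 concludes.

## 2. Regression tree estimates

Throughout, a *rectangle* is a product of $d$ intervals, each open or closed at either end. The observations $(Y_i,\mathbf X_i)$, $i=1,\ldots,n$, are independent, and $\mathbf X_i=(X_{i1},\ldots,X_{id})$ lies in a compact rectangle $C$. The regression function $g$ satisfies $E(Y_i\mid\mathbf X_i)=g(\mathbf X_i)$, and the errors are $\epsilon_i=Y_i-g(\mathbf X_i)$. The moment condition is that, for some $a>0$ and $K<\infty$,

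$$
E\{\exp(a|\epsilon_i|)\mid \mathbf X_i\}\le K\quad\text{for all } i. \tag{1}
$$

Write $N_R$ for the number of observations in a rectangle $R$.

The leaves of the tree form a partition $T_n$ of $C$ into rectangles. A leaf $t$ has Euclidean diameter $\delta(t)>0$, sample mean vector $\bar{\mathbf X}_t$ and selected regressors $p=p_t$ and $q=q_t$. Both the partition and the selections may depend on all the data.

Fix a degree $m$ and a set $\mathbf U$ of pairs of non-negative integers with $u_1+u_2\le m$, including the intercept $(0,0)$. Let $s$ be the size of $\mathbf U$. The terms of the model in $t$ make up the row vector

$$
\Gamma_t(\mathbf x)=\left[\left(\frac{x_p-\bar X_{tp}}{\delta(t)}\right)^{u_1}\left(\frac{x_q-\bar X_{tq}}{\delta(t)}\right)^{u_2}\right]_{(u_1,u_2)\in\mathbf U},
$$

whose entries lie in $[-1,1]$ when $\mathbf x\in t$. With $D_t=\sum_{\mathbf X_i\in t}\Gamma_t^T(\mathbf X_i)\Gamma_t(\mathbf X_i)$, the least squares estimate is

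$$
\hat g(\mathbf x)=\Gamma_t(\mathbf x)\,D_t^{-1}\sum_{\mathbf X_i\in t}\Gamma_t^T(\mathbf X_i)\,Y_i,\qquad \mathbf x\in t.
$$

It may be defined arbitrarily where $D_t$ is singular.

Let $\lambda_t$ be the smallest eigenvalue of $N_t^{-1}D_t$, taken to be zero if $N_t=0$, and put

$$
|T_n|=\max_{t\in T_n}\delta(t),\qquad N_n=\min_{t\in T_n}N_t,\qquad \lambda_n=\min_{t\in T_n}\lambda_t .
$$

We say that $\lambda_n$ is *bounded away from zero in probability* if $\limsup_n P(\lambda_n<\eta)\to0$ as $\eta\downarrow0$. This holds, in particular, if $P(\lambda_n\ge\eta)\to1$ for some $\eta>0$.

## 3. An example

Kim *et al*. (2007) define $\lambda_t$ from $D_t$ instead of $N_t^{-1}D_t$. We take this to be a misprint, because their deduction that the bias vanishes by uniform continuity calls for a bound on $N_tD_t^{-1}$. The following example satisfies all the hypotheses as printed, yet its bias does not vanish.

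Let $C=[0,1]^2$ and fit a plane in each leaf. Take independent copies of $\mathbf X=(1/(1+W),V)$ and $Y=g(\mathbf X)+\epsilon$, where $W$ is standard exponential, $V$ is uniform on $[0,1]$, $\epsilon$ is standard normal, and the three are independent. Let $g(\mathbf x)=x_1\sin(2\pi/x_1)$, with $g=0$ when $x_1=0$. Then $g$ is continuous and (1) holds.

Divide $C$ into a grid $G_k$ of $k^2$ equal squares, and condition on $\mathbf X$ lying in the square at the origin. Since $W$ is memoryless, the first coordinate and $g(\mathbf X)$ are jointly distributed as $Z_k=1/(k+W)$ and $H_k=Z_k\sin(2\pi W)$. The second coordinate is independent of both. Put $A_k=k-k^2Z_k=kW/(k+W)$. The value at the origin of the population least squares plane for this square is

$$
\gamma_k=EH_k-EZ_k\,\frac{\operatorname{cov}(Z_k,H_k)}{\operatorname{var}(Z_k)}
=EH_k+E(kZ_k)\,\frac{\operatorname{cov}(A_k,kH_k)}{\operatorname{var}(A_k)}.
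$$

By dominated convergence, $A_k\to W$, $kZ_k\to1$ and $kH_k\to\sin(2\pi W)$ in mean square. Therefore

$$
\gamma_k\to\gamma=\operatorname{cov}\{W,\sin(2\pi W)\}=\frac{2\pi(1-4\pi^2)}{(1+4\pi^2)^2}\ne0 .
$$

The density of $\mathbf X$ is positive in the interior of $C$. For fixed $k$, the law of large numbers thus gives $N_t/n$ a positive limit and $D_t/n$ a positive definite limit in every square, and it gives $\hat g(\mathbf 0)\to\gamma_k$. Hence there are $n_1<n_2<\cdots$ such that, for each $n\ge n_k$, the fit on $G_k$ has all of the following properties with probability at least $1-1/k$: every $N_t$ exceeds $k\log n$, every eigenvalue of every $D_t$ exceeds $k$, and $|\hat g(\mathbf 0)-\gamma_k|\le1/k$.

Set $T_n=G_k$ for $n_k\le n<n_{k+1}$. Then, in probability, $|T_n|$ and $\log n/N_n$ tend to zero and the smallest eigenvalue among the $D_t$ tends to infinity. But $\hat g(\mathbf 0)\to\gamma\neq g(\mathbf 0)$.

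## 4. Asymptotic behavior of the estimates

Let $\omega(\delta)=\sup\{|g(\mathbf x)-g(\mathbf z)|:\mathbf x,\mathbf z\in C,\ \|\mathbf x-\mathbf z\|\le\delta\}$ and $\rho_n=\log n/N_n$.

**Theorem 1.** *Let $g$ be continuous on $C$, let (1) hold, and put $c=(K+2d+1)/a$. For each $n\ge2$ there is an event of probability at least $1-2/n$ on which*

$$
\sup_{\mathbf x\in C}|\hat g(\mathbf x)-g(\mathbf x)|\le\frac{s}{\lambda_n}\left\{\omega(|T_n|)+c\sqrt{\rho_n(1+\rho_n)}\right\} \tag{2}
$$

*for all rectangular partitions and selections of regressors with $\lambda_n>0$. In particular, if $|T_n|\to0$ and $\log n/N_n\to0$ in probability, and $\lambda_n$ is bounded away from zero in probability, then the left side of (2) tends to zero in probability.*

**Proof.** For a leaf $t$ and real numbers $r=(r_1,\ldots,r_n)$, define

$$
M_t(r)=\max_{R\subset t}\Big|\sum_{\mathbf X_i\in R}r_i\Big|,
$$

where $R$ ranges over rectangles.

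*Step 1. Remove the weights.* Fix a coordinate $j$, let $\alpha\le\beta$ be the end points of the $j$th side of $t$, and let $z=\bar X_{tj}\in[\alpha,\beta]$. For every rectangle $R\subset t$,

$$
\sum_{\mathbf X_i\in R}(X_{ij}-z)\,r_i
=\int_z^\beta\sum_{\mathbf X_i\in R,\ X_{ij}>v}r_i\;dv-\int_\alpha^z\sum_{\mathbf X_i\in R,\ X_{ij}<v}r_i\;dv,
$$

because the coefficient of $r_i$ on the right is $(X_{ij}-z)_+-(z-X_{ij})_+$. Each integrand is a sum over a rectangle inside $t$, and the ranges of integration have total length $\beta-\alpha\le\delta(t)$. Thus multiplying each $r_i$ by $(X_{ij}-\bar X_{tj})/\delta(t)$ does not increase $M_t(r)$. The entries of $\Gamma_t(\mathbf X_i)$ are products of such factors, so every entry of $\sum_{\mathbf X_i\in t}\Gamma_t^T(\mathbf X_i)r_i$ has absolute value at most $M_t(r)$.

Now fix $\mathbf x\in t$ and take $r_i=Y_i-g(\mathbf x)$. Since the model has an intercept,

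$$
\hat g(\mathbf x)-g(\mathbf x)=\Gamma_t(\mathbf x)\cdot D_t^{-1}\cdot\sum_{\mathbf X_i\in t}\Gamma_t^T(\mathbf X_i)\,r_i .
$$

The three factors have norms at most $\sqrt s$, $1/(N_t\lambda_t)$ and $\sqrt s\,M_t(r)$. Hence

$$
|\hat g(\mathbf x)-g(\mathbf x)|\le\frac{s\,M_t(r)}{N_t\lambda_t}. \tag{3}
$$

*Step 2. Bound the unweighted sums.* We claim that, with probability at least $1-2/n$,

$$
\Big|\sum_{\mathbf X_i\in R}\epsilon_i\Big|\le c\sqrt{(N_R+\log n)\log n}\quad\text{for all rectangles }R. \tag{4}
$$

Condition on $\mathbf X_1,\ldots,\mathbf X_n$. The errors remain independent with mean zero. For $|h|\le1$, the exponential series gives $e^{hy}\le1+hy+h^2e^{|y|}$, so that $E\exp(ha\epsilon_i)\le1+Kh^2\le\exp(Kh^2)$ by (1).

For a fixed $R$, take $h=\{\log n/(N_R+\log n)\}^{1/2}$. The bound in (4) then equals $c\log n/h$. By Markov's inequality for $\exp(\pm ha\sum_{\mathbf X_i\in R}\epsilon_i)$, it fails for this $R$ with probability at most

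$$
2\exp(Kh^2N_R-ac\log n)\le 2n^{K-ac}=2n^{-2d-1}.
$$

A rectangle without observations satisfies (4) trivially. Any other can be shrunk to the smallest closed rectangle containing its observations, which changes neither side of (4). Each of the $2d$ end points of the shrunken rectangle is a coordinate of an observation, so there are at most $n^{2d}$ rectangles to check. Adding their failure probabilities and averaging over the $\mathbf X_i$ proves the claim.

*Step 3. Combine the bounds.* For $\mathbf X_i\in t$, the number $r_i=Y_i-g(\mathbf x)$ differs from $\epsilon_i$ by at most $\omega(|T_n|)$. Since $N_R\le N_t$ for $R\subset t$, the event (4) implies

$$
M_t(r)\le N_t\,\omega(|T_n|)+c\sqrt{(N_t+\log n)\log n}.
$$

Substitution in (3) yields (2). Consistency follows because $g$ is uniformly continuous on $C$, so that $\omega(\delta)\to0$ as $\delta\to0$. ■

The proof differs from the earlier one in its treatment of the weights. The argument of Chaudhuri *et al*. (1994), as we recall it, keeps them inside the random sums. It combines an exponential inequality for weighted sums, taken from Breiman *et al*. (1984, Ch. 12), with the Vapnik-Chervonenkis counting bound. Carrying that argument over to two-regressor trees also requires it to hold for regressors selected from the data, a step that Kim *et al*. leave to the reader. Here the issue does not arise. Inequality (3) holds for every dataset, and the event (4) mentions no partition, regressor, degree, center, diameter or matrix. The same inequality (3) also handles bias and noise together.

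The ingredients have clear precedents. Step 1 is an elementary inequality of Koksma-Hlawka type; see Aistleitner and Dick (2015) for the general form. Integration by parts was used to prove uniform consistency of kernel estimates by Nadaraya (1965) and Mack and Silverman (1982). Step 2 is the standard Chernoff and union bound argument for leaf means, and we claim no novelty for it. The closest counterparts of (4) and (2) are Theorems 2 and 4 of Bettinger *et al*. (2025, 2026), which treat local averages with sub-Gaussian errors and, in the latter theorem, a Lipschitz regression function. Our contribution is the reduction (3), which lets the argument for means serve for polynomials.

## 5. Conclusions

We asked whether polynomial leaves need a probabilistic argument beyond the one for constant leaves. For rectangular leaves whose normalized design matrices have eigenvalues bounded away from zero, they do not. The fitted model enters the error bound (2) only through the factor $s/\lambda_n$.

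Two extensions follow under the same assumptions. First, Step 1 uses only that each model term is a product of centered and scaled coordinates. Theorem 1 therefore holds for any number of regressors, with $s$ the number of terms.

Second, the algorithm of Kim *et al*. truncates its predictions to the range of the responses in the leaf, although their theorem concerns the untruncated fit. A truncated prediction lies between $\hat g(\mathbf x)$ and the mean response in the leaf, and that mean is within $M_t(r)/N_t$ of $g(\mathbf x)$. Also $\lambda_t\le1$, because $N_t^{-1}D_t$ has a diagonal entry equal to one. Thus (3), and with it Theorem 1, holds for the truncated estimate too.
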